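\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs,enumerate,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\XX}{\mathbb{X}}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\begin{document}
\title{\bf Score-Adjusted Estimators Characterize the Dirichlet and the Multivariate Gamma Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study asks when the score-adjusted moment estimator of the Dirichlet concentration has the same limit however the categories of a composition are drawn. For compositions formed from independent positive amounts, one of which can be subdivided, this happens only if all the amounts are Gamma with a common scale. It suffices to move a boundary through arbitrarily short intervals, and the amounts need not have a density or a finite mean. Consequently, among normalized completely random measures $P$ whose mean is not purely atomic, homogeneous or not, the Dirichlet process is characterized by the property that the covariance of $P(A)$ with its logit is a positive constant. The classic moment estimator gives no such characterization. Finitely many comparisons are insufficient in general, but a single one suffices for the increments of a generalized Gamma convolution process. This yields a closed-form test of the Dirichlet model that is consistent against that whole class.
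\end{abstract}
\noindent{\it Keywords:} Dirichlet, Multivariate Gamma, Score-adjusted estimators, Characterization, Completely random measures, Goodness of fit

\section{Introduction}
\subsection{Study Domain}
This study concerns compositional data, whose categories are often a matter of convention. Annual rainfall can be divided by month or by season, and expenditure by product or by sector. The Dirichlet model accommodates this freedom, because its concentration $\alpha_0=\sum_i\alpha_i$ is unchanged when categories are merged. If the model holds, two analysts who draw the categories differently estimate the same number.

For a sample $\mathbf W_n=(W_{1n},\dots,W_{kn})$, $n\in[N]$, the score-adjusted moment estimator (SAME) of \cite{ot2023} is $\breve\alpha_i=\breve\alpha_0\overline{W_i}$, where
\begin{equation}\label{eq:same}
\breve\alpha_0=\frac{k-1}{\sum_{j=1}^k\left[\,\overline{W_j\log W_j}-\overline{W_j}\;\overline{\log W_j}\,\right]}.
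\end{equation}
Their Dirichlet-based estimator for the Multivariate Gamma distribution applies this formula to independent increments divided by their total. The formula makes sense whatever the laws of the increments are, which suggests a converse question. \emph{If the limit of the Dirichlet-based SAME does not depend on where the categories are drawn, must the increments be Gamma?}

\subsection{State of the Art}
Score-adjusted estimation goes back to \cite{wiens2003} and \cite{ye2017} for the Gamma distribution, and to \cite{tamae2020} for the Beta distribution. \cite{ot2023} obtained the multivariate versions, and \cite{ot2026} compared the asymptotic variances of the SAME with those of the moment estimator (ME) and of a pooled variant. These comparisons take the model as correct and the categories as given.

Characterizations form a separate line of research. \cite{lukacs1955} proved that two independent, nondegenerate, positive variables are Gamma with a common scale if their ratio is independent of their sum. Independence can be weakened to constancy of regressions, under moment assumptions \citep{wesolowski1990}. The Dirichlet distribution is characterized by independence properties known as neutrality \citep{darroch1971,fabius1973}. Characterizations through an estimator go back to Gauss, and usually prescribe the form of the maximum likelihood estimator \citep{duerinckx2014}.

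The closest earlier work is that of \cite{james2006}, on the normalized random measures of \cite{regazzini2003}. They showed that, in the homogeneous case, conjugacy singles out the Dirichlet process of \cite{ferguson1973}. Their moment formulas also show that the question above has a negative answer for the ME (Remark \ref{rem:me}). More recently, \cite{last2020} and \cite{dello2023} characterized the Dirichlet process by integral identities. These do not assume independent increments, but they must hold for all test functions. No characterization by the constancy of one unconditional covariance appears to be known.

\subsection{Study Innovation}
This study answers the question affirmatively. Theorem \ref{th:main} characterizes the Multivariate Gamma distribution among vectors with independent positive increments. Only one increment has to be divisible, and only two-category estimates are used. Theorem \ref{th:process} deduces that the condition
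\[
\CC\big(P(A),\logit P(A)\big)=c\qquad\text{whenever }0<\EE P(A)<1
\]
characterizes the Dirichlet process, in a class that allows inhomogeneous jump intensities, a deterministic part and fixed atoms. The main step is a maximum principle for a nonlinear equation satisfied by the inverse Laplace exponent (Lemma \ref{lem:max}).

Proposition \ref{prop:finite} shows that finitely many choices of categories are not enough in general. For generalized Gamma convolution processes, however, Theorem \ref{th:ggc} shows that the limit of the Dirichlet SAME is at least the harmonic mean of the limits of the marginal Beta SAMEs, with equality only under the Dirichlet model. Corollary \ref{cor:test} turns this inequality into a test.

\section{Foundations}
This section expresses the limit of the SAME through Laplace transforms. Expectation, variance and covariance are denoted by $\EE$, $\VV$ and $\CC$, and bars denote sample means. Further, $[k]=\{1,\dots,k\}$ and $\logit w=\log(w/(1-w))$. A \emph{positive} random variable takes values in $(0,\infty)$. The Gamma law with shape $\alpha$ and scale $\beta$ is written $\mathcal G(\alpha,\beta)$.

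\subsection{Parameter Estimation}
\begin{definition}
Let $\mathbf W$ have $k\ge2$ positive coordinates with sum $1$, and let $\mathbf W'$ be an independent copy. Define
\[
J_k(\mathbf W):=\frac1{2(k-1)}\sum_{j=1}^k\EE\left[(W_j-W_j')(\log W_j-\log W_j')\right]\in[0,\infty].
\]
For a random variable $W$ in $(0,1)$, put $J(W):=J_2(W,1-W)$.
\end{definition}

\begin{lemma}\label{lem:limit}
The following statements hold.
\begin{enumerate}[(i)]
\item For a random sample from the law of $\mathbf W$, $1/\breve\alpha_0\to J_k(\mathbf W)$ almost surely.
\item $J_k(\mathbf W)$ is finite if and only if every $\log W_j$ is integrable. In that case $(k-1)J_k(\mathbf W)=\sum_j\CC(W_j,\log W_j)$, and in particular $J(W)=\CC(W,\logit W)$.
\item Let $W_j=Z_j/\sum_iZ_i$ with independent positive $Z_j$. Then $J_k(\mathbf W)$ is finite if and only if every $\log Z_j$ is integrable. In that case $(k-1)J_k(\mathbf W)=\sum_j\CC(W_j,\log Z_j)$.
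\end{enumerate}
\end{lemma}
\begin{proof}
Up to the factor $(N-1)/N$, $1/\breve\alpha_0$ is a U-statistic with a nonnegative kernel of mean $J_k(\mathbf W)$. The strong law for U-statistics gives (i), after truncation if the mean is infinite.

If $J_k(\mathbf W)$ is finite, then $\EE[(W_j-w)\log(W_j/w)]$ is finite for some $w\in(0,1)$. On $\{W_j<w/2\}$ the integrand exceeds $(w/2)\log(w/W_j)$, so $\log W_j$ is integrable. The rest of (ii) follows by expanding the product.

For (iii), note that $\log W_i-\log W_j=\log Z_i-\log Z_j$, and that an integrable difference of independent variables has integrable terms. Conversely, $|\log\sum_iZ_i|\le\log k+\sum_i|\log Z_i|$. Finally, $\sum_j\CC(W_j,\log\sum_iZ_i)=0$ because $\sum_jW_j=1$.
\end{proof}

\subsection{Laplace Transforms}
For a random variable $A$ in $[0,\infty)$, let $L_A(u):=\EE e^{-uA}$, $\Phi_A:=-\log L_A$, and
\[
\ell_A(v):=\int_0^\infty\left[\frac{L_A(v+u)}{L_A(v)}-L_A(u)\right]\frac{du}u,\qquad v>0.
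\]
The integrand is nonnegative, since $\Phi_A$ is concave and vanishes at $0$. Frullani's formula states that $\int_0^\infty[f(u)-f(au)]\,du/u=\log a$ whenever $f$ decreases from $1$ to $0$ and $a>0$. The next proof combines it with the integral representation of a reciprocal, a standard device for normalized random measures \citep{james2006}.

\begin{lemma}\label{lem:cov}
Let $A,B$ be independent and positive, with integrable logarithms, and let $W=A/(A+B)$. Then
\[
\CC(W,\log A)=\int_0^\infty\Phi_B'(v)\,L_{A+B}(v)\,\ell_A(v)\,dv.
\]
\end{lemma}
\begin{proof}
In $\log A=\int_0^\infty(e^{-u}-e^{-uA})\,du/u$ the sign of the integrand does not depend on $u$. Fubini's theorem therefore gives $\CC(W,\log A)=\int_0^\infty\CC(1-W,e^{-uA})\,du/u$. Since $1-W=\int_0^\infty Be^{-v(A+B)}dv$,
\[
\CC(1-W,e^{-uA})=\int_0^\infty\Phi_B'(v)L_B(v)\left[L_A(v+u)-L_A(v)L_A(u)\right]dv.
\]
The result follows from Tonelli's theorem.
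\end{proof}

\subsection{Subordinators}\label{ss:sub}
A category that can be subdivided is modeled by a subordinator $(S_t)_{t\ge0}$, that is, a nondecreasing L\'evy process. Thus $\EE e^{-uS_t}=e^{-t\Phi(u)}$. The subordinator is called \emph{positive} if $S_1>0$ almost surely. This is equivalent to $\Phi(\infty)=\infty$, so every $S_t$ with $t>0$ is then positive.

In that case $\phi:=\Phi^{-1}$ is a convex bijection of $[0,\infty)$, smooth with $\phi'>0$ on $(0,\infty)$. For $r,s>0$, define
\begin{align*}
\kappa(s)&:=\frac{\phi''(s)}{\phi'(s)},&
\Lambda(r,s)&:=\log\frac{\phi(s+r)-\phi(s)}{\phi(r)},\\
K(r,s)&:=\frac{\phi'(s+r)-\phi'(s)}{\phi(s+r)-\phi(s)},&
Y(r,s)&:=\frac{\phi'(s)}{\phi(s+r)-\phi(s)}.
\end{align*}
By convexity, all four are nonnegative and $Y\le1/r$. The value $K(r,s)$ is the average of $\kappa$ over $[s,s+r]$ with weight $\phi'$. Moreover, $\Lambda(r,0+)=0$ and
\begin{equation}\label{eq:der}
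\partial_s\Lambda=K,\qquad\partial_r\Lambda=K+Y-\frac{\phi'(r)}{\phi(r)},\qquad\partial_rY=-Y(K+Y).
\end{equation}
The Gamma process has $\Phi(u)=a\log(1+\beta u)$, and corresponds exactly to $\kappa\equiv1/a$.

\begin{definition}\label{def:H}
Let $S$ be a positive subordinator and $U,V$ random variables in $[0,\infty)$, all independent. Put $L:=L_{U+V+S_1}$ and
\[
H_{U,V}(t):=\int_0^\infty\left[\Phi_V'(v)+(1-t)\Phi'(v)\right]L(v)\,\ell_{U+S_t}(v)\,dv,\qquad t>0.
\]
The integral is said to \emph{converge} if $\int_0^\infty(\Phi_V'+\Phi')L\,\ell_{U+S_t}\,dv$ is finite.
\end{definition}

Let $0<t<1$ and $W_t:=(U+S_t)/(U+V+S_1)$, and suppose that $J(W_t)$ is finite. Lemmas \ref{lem:limit} and \ref{lem:cov} give
\begin{equation}\label{eq:split}
H_{U,V}(t)=\CC\big(W_t,\log(U+S_t)\big),\qquad J(W_t)=H_{U,V}(t)+H_{V,U}(1-t),
\end{equation}
and both integrals converge.

\begin{lemma}\label{lem:RQ}
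Let $U=0$ and $w(s):=L(\phi(s))$, and define
\[
R(r):=\int_0^\infty w(s)K(r,s)\,ds,\qquad Q(r):=\int_0^\infty w(s)\Lambda(r,s)\,ds.
\]
If $H_{0,V}(t)$ converges, then
\[
H_{0,V}(t)=t\int_0^\infty e^{-tr}R(r)\,dr-t^2\int_0^\infty e^{-tr}Q(r)\,dr,
\]
and both integrals are finite. If also $V=0$, then $w(s)=e^{-s}$ and $Q=R$.
\end{lemma}
\begin{proof}
Let $v=\phi(s)$. The bracket in $\ell_{S_t}(v)$ is the integral of $te^{-tr}$ over $\Phi(v+u)-s<r<\Phi(u)$. For fixed $r$, these inequalities read $\phi(r)<u<\phi(s+r)-\phi(s)$. Hence
\[
\ell_{S_t}(\phi(s))=t\int_0^\infty e^{-tr}\Lambda(r,s)\,dr.
\]
The same substitution turns $(\Phi_V'+\Phi')L\,dv$ into $-w'(s)\,ds$ and $\Phi'L\,dv$ into $w(s)\,ds$. Since $w(\infty)=0$ and $\Lambda(r,s)=\int_0^sK(r,x)\,dx$, Tonelli's theorem gives $\int_0^\infty(-w')\Lambda\,ds=R(r)$. The formula follows. When $V=0$, one has $-w'=w$.
\end{proof}

\section{Dirichlet Distribution}
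\subsection{Distribution Overview}
The Dirichlet distribution $\mathcal D_k(\boldsymbol\alpha)$ is the law of $\mathbf Z/\sum_iZ_i$ for independent $Z_i\sim\mathcal G(\alpha_i,\beta)$. It satisfies $\CC(W_i,\log W_i)=(\alpha_0-\alpha_i)/\alpha_0^2$ \citep{ot2023}, and its marginals are Beta with parameter sum $\alpha_0$. Therefore,
\begin{equation}\label{eq:dir}
J_k(\mathbf W)=J(W_1)=\dots=J(W_k)=1/\alpha_0.
\end{equation}
This section compares it with the following alternatives.

\begin{definition}\label{def:ggc}
A subordinator is a nondegenerate \emph{generalized Gamma convolution} (GGC) process if
\[
\Phi'(u)=d+\int_{(0,\infty)}\frac{\tau(dx)}{x+u}
\]
for some $d\ge0$ and some nonzero measure $\tau$. Suppose that $\EE\log^+S_1<\infty$, and divide $[0,1]$ into intervals of lengths $p_1,\dots,p_k>0$. The vector $\mathbf W$ of the increments of $S$ over these intervals, divided by $S_1$, is called a \emph{GGC composition}.
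\end{definition}

The Gamma, stable and inverse Gaussian processes are of this type. Normalized iid lognormal or Pareto variables also form GGC compositions \citep{bondesson1992}. Since $\tau\ne0$, the bound $\mathbb P(S_t\le1/u)\le e^{1-t\Phi(u)}$ decays at least as a power of $u$. Hence $\log S_t$ is integrable for $0<t\le1$.

\subsection{Estimators and Properties}
\begin{theorem}\label{th:ggc}
Let $\mathbf W$ be a GGC composition.
\begin{enumerate}[(i)]
\item If $k\ge3$, then
\[
\delta:=\frac1k\sum_{j=1}^kJ(W_j)-J_k(\mathbf W)\ge0.
\]
Equality holds if and only if $\mathbf W$ is Dirichlet, and also if and only if $S$ is a Gamma process.
\item If $S$ is not a Gamma process and every $p_j=1/k$, then the limit $1/J_k(\mathbf W)$ of the SAME is strictly increasing in $k\ge2$. As $k\to\infty$, it tends to the total mass of $\tau$ if $d=0$, and to infinity if $d>0$.
\end{enumerate}
\end{theorem}
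\begin{proof}
By \eqref{eq:split} and Lemma \ref{lem:RQ} with $V=0$, for $0<t<1$,
\begin{equation}\label{eq:gamma}
\CC\left(\frac{S_t}{S_1},\log S_t\right)=(1-t)\gamma(t),\qquad
\gamma(t):=\int_0^\infty\!\!\int_0^\infty e^{-r-s}K(r/t,s)\,ds\,dr<\infty.
\end{equation}
Lemma \ref{lem:limit}(iii) then gives
\[
J_k(\mathbf W)=\frac1{k-1}\sum_j(1-p_j)\gamma(p_j),\qquad J(W_j)=(1-p_j)\gamma(p_j)+p_j\gamma(1-p_j).
\]
Writing $1-p_j=\sum_{i\ne j}p_i$ yields
\begin{equation}\label{eq:delta}
\delta=\frac1{k(k-1)}\sum_{i}\sum_{j\ne i}p_i\left[\gamma(1-p_i)-\gamma(p_j)\right].
\end{equation}

Let $m_j(u):=\int(x+u)^{-j}\tau(dx)$. Since $\kappa(\Phi(u))=(1/\Phi')'(u)$,
\[
\frac{d}{du}\kappa(\Phi(u))=\frac{2\left[m_2^2-(d+m_1)m_3\right]}{(d+m_1)^3}.
\]
By the Cauchy--Schwarz inequality, this is negative unless $d=0$ and $\tau$ is concentrated at one point, which is the Gamma case. Outside that case $\kappa$ is strictly decreasing. Its average $K(r,s)$ is then strictly decreasing in $r$, so $\gamma$ is strictly increasing. For $k\ge3$ and $i\neq j$ one has $1-p_i>p_j$, and \eqref{eq:delta} gives $\delta>0$. Conversely, a Gamma process produces a Dirichlet vector, and a Dirichlet vector has $\delta=0$ by \eqref{eq:dir}. This proves (i).

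In (ii), $J_k(\mathbf W)=\gamma(1/k)$, which is strictly decreasing in $k$. As $r\to\infty$, $K(r,s)$ decreases to $\kappa(\infty)$, so $\gamma(0+)=\kappa(\infty)$. L'H\^opital's rule gives $\kappa(\infty)=\lim_{u\to\infty}1/(u\Phi'(u))$, and monotone convergence evaluates this limit.
\end{proof}

The gap $\delta$ compares two estimators that agree under the model, as in the specification tests of \cite{hausman1978}. Theorem \ref{th:ggc} determines its sign, so a one-sided test can be used.

\begin{corollary}\label{cor:test}
Let $\mathbf W_n$, $n\in[N]$, be a random sample of compositions with $k\ge3$, and define
\[
q(w):=-\frac1k\left[\log(1-w)+\frac{\log w}{k-1}\right],\qquad
D_n:=\sum_{j=1}^k\left(W_{jn}-\overline{W_j}\right)\left(q(W_{jn})-\overline{q(W_j)}\right).
\]
The statistic $T_N:=\sqrt N\,\overline D\big/\big(\overline{D^2}\big)^{1/2}$ converges in law to $\mathcal N(0,1)$ under every Dirichlet distribution. It tends almost surely to $+\infty$ under every GGC composition that is not Dirichlet.
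\end{corollary}
\begin{proof}
Define $D_n^\star$ as $D_n$, with expectations in place of sample means. Since $q(w)=k^{-1}\logit w-(k-1)^{-1}\log w$, its mean is $\delta$.

Under a Dirichlet law, $\delta=0$, $\overline D=\overline{D^\star}+O_P(1/N)$ and $\overline{D^2}\to\VV(D_1^\star)<\infty$. This variance is positive. Indeed, $D_1^\star$ is a continuous function of the observation, and it tends to $-\infty$ when the first coordinate tends to $0$ and the others to $1/(k-1)$. The central limit theorem gives the first claim.

Under the alternative, $\overline D\to\delta>0$. Moreover, $|D_n|\le G_n+\overline G$ for the integrable iid variables $G_n:=\sum_j|q(W_{jn})|$. Since $\overline{G^2}/N\le\overline G\max_{n\le N}G_n/N\to0$ almost surely, also $\overline{D^2}/N\to0$. The second claim follows.
\end{proof}

\begin{remark}\label{rem:me}
The ME of $\alpha_i$ is $\overline{W_i}\big(\overline{W_i}-\overline{W_i^2}\big)\big/\big(\overline{W_i^2}-\overline{W_i}^2\big)$. For every nondegenerate positive subordinator, exchangeability of the increments gives $\EE(S_t/S_1)=t$ and $\VV(S_t/S_1)=t(1-t)I$, with $I$ not depending on $t$ \citep[see also][]{james2006}. The ME of $\alpha_0$ therefore tends to $1/I-1$ for every choice of intervals, whether or not the process is Gamma.
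\end{remark}

\subsection{Numerical Study}
The limits are explicit for the stable process with $\Phi(u)=\sqrt u$. Here $K(r,s)=2/(r+2s)$, and \eqref{eq:gamma} gives
\[
\gamma(t)=\int_0^\infty\frac{2t\,dz}{(t+z)(1+2z)}=\frac{2t\log(2t)}{2t-1},\qquad\gamma(1/2)=1.
\]
With two equal categories the composition is exactly $\mathcal D_2(1/2,1/2)$, so the ME tends to $1$ for every partition. Table \ref{tab} shows how the SAME moves away from this value as the partition is refined.

\begin{table}[ht]
\centering
\begin{tabular}{llrrrr}
\toprule
Estimator of $\alpha_0$ & Limit & $k=3$ & $k=5$ & $k=10$ & $k=100$\\
\midrule
ME & $1$ & 1.00 & 1.00 & 1.00 & 1.00\\[2pt]
Marginal Beta SAME & $\frac{k(k-2)}{2(k-1)\log(k-1)}$ & 1.08 & 1.35 & 2.02 & 10.77\\[4pt]
Dirichlet SAME & $\frac{k-2}{2\log(k/2)}$ & 1.23 & 1.64 & 2.49 & 12.53\\
\bottomrule
\end{tabular}
\caption{Large-sample limits for $k$ equal increments of the $1/2$-stable process.}
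\label{tab}
\end{table}

\section{Multivariate Gamma Distribution}
\subsection{Distribution Overview}
A vector follows the Multivariate Gamma distribution $\mathcal{MG}_k(\boldsymbol\alpha,\beta)$ if its coordinates are the partial sums of independent variables $Z_i\sim\mathcal G(\alpha_i,\beta)$. This section places it in a much larger class.

\begin{definition}\label{def:div}
Let $S$ be a positive subordinator and $Z_2,\dots,Z_k$ positive random variables, all independent, where $k\ge1$. Put $Z_1:=S_1$ and $X_i:=Z_1+\dots+Z_i$, and define
\[
W_{t,i}:=\frac{S_t+Z_2+\dots+Z_i}{X_k},\qquad 0<t<1,\quad i\in[k].
\]
\end{definition}

Thus $W_{t,i}$ is the share of a merged category with one boundary inside the first increment. The law of $Z_1$ is any positive infinitely divisible law, and the laws of the other increments are arbitrary. In particular, $\kappa$ need not be monotone, and the argument of Theorem \ref{th:ggc} is unavailable.

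\subsection{Estimators and Properties}
Two lemmas prepare the characterization. The first separates the two terms of \eqref{eq:split}, using the Liouville argument of the Wiener--Hopf method. The second solves the resulting equation.

\begin{lemma}\label{lem:affine}
In the setting of Definition \ref{def:H}, suppose that $J(W_t)=c<\infty$ on a nonempty interval $(t_0,t_1)\subset(0,1)$. Then there is an affine function $h$ such that
\[
H_{U,V}(t)=h(t)\quad(t>t_0),\qquad H_{V,U}(t)=c-h(1-t)\quad(t>1-t_1),
\]
and these integrals converge. If $U=0$, then $h(0)=c$.
\end{lemma}
\begin{proof}
The bracket in $\ell_{U+S_t}(v)$ is the value at $z=t$ of the entire function $f_z:=e^{-a_0-zb_0}-e^{-a_1-zb_1}$, where
\[
a_0=\Phi_U(v+u)-\Phi_U(v),\quad a_1=\Phi_U(u),\quad b_0=\Phi(v+u)-\Phi(v),\quad b_1=\Phi(u).
\]
Concavity gives $0\le a_0\le a_1$ and $0\le b_0\le b_1$. With $a_x,b_x$ denoting the linear interpolations,
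\[
f_z=\int_0^1\left[a_1-a_0+z(b_1-b_0)\right]e^{-a_x-zb_x}dx.
\]
Hence $|f_z|\le(|z|/t)f_t$ whenever $\operatorname{Re}z\ge t>0$.

Apply this bound with $t\in(t_0,t_1)$, where $H_{U,V}(t)$ converges. It shows that the defining double integral converges absolutely and is holomorphic on $\operatorname{Re}z>t_0$. It also gives $H_{U,V}(z)=O(1+|z|^2)$ on $\operatorname{Re}z\ge t$. Likewise, $c-H_{V,U}(1-z)$ is holomorphic on $\operatorname{Re}z<t_1$ and is $O(1+|z|^2)$ on $\operatorname{Re}z\le t$. By \eqref{eq:split}, the two functions agree on $(t_0,t_1)$. They therefore form an entire function $h$, which by Liouville's theorem is a polynomial of degree at most $2$.

For real $z>0$ one has $0\le f_z\le1$. Dominated convergence gives $h(z)/z^2\to0$ as $z\to+\infty$, so $h$ is affine. If $U=0$, the integrand of $H_{V,0}(1)$ vanishes, so $h(0)=c$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $\phi$ be as in Subsection \ref{ss:sub}, let $\xi$ be any positive random variable, and let $b>0$. If
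\begin{equation}\label{eq:key}
\frac{\phi'(r)}{\phi(r)}=b+\EE\left[\frac{\phi'(\xi)}{\phi(\xi+r)-\phi(\xi)}\right]\qquad\text{for all }r>0,
\end{equation}
then $\phi(r)=(e^{br}-1)/\beta$ for some $\beta>0$.
\end{lemma}
\begin{proof}
Write $Y_r=Y(r,\xi)$, $K_r=K(r,\xi)$ and $y(r)=\EE Y_r\in(0,1/r]$. By \eqref{eq:key}, $y$ is smooth and $y'=(y+b)(\kappa-y-b)$. By \eqref{eq:der} and Tonelli's theorem, $y'(r)=-\EE[Y_r(K_r+Y_r)]$ for almost every $r$. Equating the two expressions gives
\begin{equation}\label{eq:max}
(y(r)+b)(\kappa(r)-b)=-\EE\left[Y_r(K_r-b)\right]-\VV(Y_r)
\end{equation}
for almost every $r$. Since $K_r\ge0$, the right side is at most $by(r)$. By continuity, $0\le\kappa\le2b$ everywhere, that is,
\[
M:=\sup_{r>0}|\kappa(r)-b|\le b.
\]
In particular $|K_r-b|\le M$. Both sides of \eqref{eq:max} are thus continuous, and the identity holds for every $r>0$.

To bound the variance, note that
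\[
\frac1{Y_r}=\int_0^r\exp\left(\int_\xi^{\xi+x}\kappa(s)\,ds\right)dx.
\]
Hence $Y_r$ lies between the values at $z=b-M$ and $z=b+M$ of the function
\[
z\mapsto\frac z{e^{zr}-1}=\frac z2\coth\frac{zr}2-\frac z2,\qquad z\ge0.
\]
This function is decreasing and its first term is increasing, so its derivative lies in $[-1/2,0]$. Thus $Y_r$ takes values in an interval of length at most $M$, and $\VV(Y_r)\le M^2/4\le bM/4$. Now \eqref{eq:max} yields
\begin{equation}\label{eq:contr}
|\kappa(r)-b|\le\frac{\EE\left[Y_r|K_r-b|\right]+bM/4}{y(r)+b}\le M\,\frac{y(r)+b/4}{y(r)+b}.
\end{equation}

Suppose that $M>0$. Since $y(r)\le1/r$, it follows that $\sup_{r\ge\varepsilon}|\kappa(r)-b|<M$ for every $\varepsilon>0$. In particular, $\EE|\kappa(\xi)-b|<M$. As $r\to0$, $rY_r\to1$ and $K_r\to\kappa(\xi)$, both boundedly. The first inequality of \eqref{eq:contr} then gives
\[
\limsup_{r\to0}|\kappa(r)-b|\le\EE|\kappa(\xi)-b|<M.
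\]
These two bounds contradict the definition of $M$. Hence $\phi''=b\phi'$, and $\phi(0)=0$ completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
In the setting of Definition \ref{def:div}, suppose that $X_k$ is not constant. The following are equivalent.
\begin{enumerate}[(i)]
\item $\mathbf X\sim\mathcal{MG}_k(\boldsymbol\alpha,\beta)$ for some $\boldsymbol\alpha$ and $\beta$.
\item For each $i\in[k]$, the function $t\mapsto J(W_{t,i})$ is finite and constant on some nonempty open subinterval of $(0,1)$.
\end{enumerate}
In that case $J(W_{t,i})=1/\alpha_0$ for all $t$ and $i$.
\end{theorem}
\begin{proof}
Under (i), $S$ is a Gamma process and $W_{t,i}$ is Beta with parameter sum $\alpha_0$. This gives (ii) and the last statement.

Assume (ii), and let $c$ be the constant for $i=1$. If $c=0$, the ratio of the independent variables $S_t$ and $X_k-S_t$ is constant. Both variables are then constant, which is excluded. Hence $c>0$.

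\emph{Step 1: the divisible increment.} Take $U=0$ and $V=X_k-Z_1$. By Lemmas \ref{lem:affine} and \ref{lem:RQ}, there is a constant $c_1$ such that, for all large $t$,
\[
\frac1t\int_0^\infty e^{-tr}R(r)\,dr-\int_0^\infty e^{-tr}Q(r)\,dr=\frac c{t^2}+\frac{c_1}t.
\]
Uniqueness of Laplace transforms gives, for almost every $r>0$,
\begin{equation}\label{eq:inv}
\int_0^rR(x)\,dx-Q(r)=cr+c_1,
\end{equation}
with all terms finite. Since $0<w(s)\le e^{-s}$, the number $m:=\int_0^\infty w(s)\,ds$ lies in $(0,1]$. Let $\xi$ have density $w/m$. For $r_1<r_2$ satisfying \eqref{eq:inv}, formula \eqref{eq:der} and Tonelli's theorem give
\[
Q(r_2)-Q(r_1)=\int_{r_1}^{r_2}\left[R(r)+m\,\EE Y(r,\xi)-m\frac{\phi'(r)}{\phi(r)}\right]dr.
\]
Comparison with \eqref{eq:inv} shows that the continuous function $\phi'/\phi-\EE Y(\cdot,\xi)$ is identically $c/m$. By Lemma \ref{lem:max}, $\Phi(u)=a\log(1+\beta u)$ with $a=m/c$. Dividing all the variables by $\beta$ leaves the shares unchanged, so assume from now on that $\beta=1$.

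For a variable $A$ in $[0,\infty)$ that is independent of $S$, put
\[
\lambda_A(x):=L_A(e^x-1),\qquad\chi_A(r,x):=\frac{\lambda_A(x+r)}{\lambda_A(x)}-\lambda_A(r).
\]
Appendix Lemma \ref{app:gamma} states that
\begin{equation}\label{eq:ell}
\ell_{A+S_t}(e^x-1)=x+\int_0^\infty\frac{e^{-atr}}{1-e^{-r}}\,\chi_A(r,x)\,dr,
\end{equation}
and provides the bound needed for Fubini's theorem in the next step.

\emph{Step 2: the sum of the other increments.} Keep $V=X_k-Z_1$. The substitution $v=e^x-1$ gives
\[
H_{V,0}(t)=a(1-t)\int_0^\infty e^{-ax}\lambda_V(x)\,\ell_{V+S_t}(e^x-1)\,dx.
\]
By Lemma \ref{lem:affine}, this function is affine on $[1,\infty)$ and vanishes at $1$. The integral is therefore constant for $t>1$. Put $G(r):=\int_0^\infty e^{-ax}\lambda_V(x+r)\,dx$. By \eqref{eq:ell}, the absolutely convergent integral
\[
\int_0^\infty\frac{e^{-atr}}{1-e^{-r}}\left[G(r)-G(0)\lambda_V(r)\right]dr
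\]
is also constant for $t>1$. It tends to $0$ as $t\to\infty$, so $G=G(0)\lambda_V$. Moreover, $G'=aG-\lambda_V$ and $aG(0)=\int_0^\infty\Phi'L\,dv=m=ac$. With $\alpha_0:=1/c$, it follows that
\begin{equation}\label{eq:rest}
\lambda_{X_k-Z_1}(x)=e^{-(\alpha_0-a)x}.
\end{equation}

\emph{Step 3: the individual increments.} Fix $1<i<k$, and now take $U=X_i-Z_1$ and $V=X_k-X_i$. Put $\theta_U:=-\lambda_U'/\lambda_U$ and $\theta_V:=-\lambda_V'/\lambda_V$. These functions are nonnegative, and $\theta_U+\theta_V=\alpha_0-a$ by \eqref{eq:rest}. Hence they are bounded, and $|\chi_U(r,x)|\le1-e^{-\alpha_0r}$. If $\zeta$ is exponential with rate $\alpha_0$, then
\[
\alpha_0H_{U,V}(t)=\EE\left[(\alpha_0-\theta_U(\zeta)-at)\,\ell_{U+S_t}(e^\zeta-1)\right].
\]
Define
\[
g_0(r):=\EE\chi_U(r,\zeta),\qquad g_1(r):=\EE\left[(\alpha_0-\theta_U(\zeta))\chi_U(r,\zeta)\right].
\]
The term $x$ in \eqref{eq:ell} contributes an affine function of $z=at$. By Lemma \ref{lem:affine}, the remainder
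\[
\int_0^\infty e^{-zr}\frac{g_1(r)}{1-e^{-r}}\,dr-z\int_0^\infty e^{-zr}\frac{g_0(r)}{1-e^{-r}}\,dr
\]
is therefore affine for large $z$. Both fractions are bounded, so the remainder is bounded as $z\to\infty$, and hence constant. Dividing by $z$ and inverting the Laplace transform shows that $g_0/(1-e^{-r})$ is a primitive of $g_1/(1-e^{-r})$. Equivalently,
\begin{equation}\label{eq:g}
g_1(r)=g_0'(r)-\frac{g_0(r)}{e^r-1}.
\end{equation}

On the other hand, $\chi_U$ has bounded partial derivatives, which satisfy
\[
\partial_x\chi_U-\partial_r\chi_U=\theta_U(x)\chi_U+\left[\theta_U(x)-\theta_U(r)\right]\lambda_U(r).
\]
Since $\chi_U(r,0)=0$, integration by parts gives $\EE\,\partial_x\chi_U(r,\zeta)=\alpha_0g_0(r)$. Taking expectations thus yields $g_1(r)=g_0'(r)-[\theta_U(r)-\EE\theta_U(\zeta)]\lambda_U(r)$. Together with \eqref{eq:g}, this gives $\EE\rho_r=1+\eta(r)$, where
\[
\rho_r:=\frac{\lambda_U(\zeta+r)}{\lambda_U(\zeta)\lambda_U(r)},\qquad\eta(r):=(e^r-1)\left[\theta_U(r)-\EE\theta_U(\zeta)\right].
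\]
The same argument applies to $H_{V,U}$. Because $\lambda_U\lambda_V$ is an exponential function, exchanging $U$ and $V$ replaces $\rho_r$ by $1/\rho_r$ and $\eta$ by $-\eta$. The Cauchy--Schwarz inequality now gives
\[
1\le\EE(\rho_r)\,\EE(1/\rho_r)=1-\eta(r)^2.
\]
Thus $\eta=0$ and $\theta_U$ is constant.

Every $L_{X_i}(u)$ is consequently a power of $1+u$. Taking successive quotients gives $L_{Z_i}(u)=(1+u)^{-\alpha_i}$, where $\alpha_i>0$ because $Z_i$ is positive. This proves (i).
\end{proof}

The intervals in Theorem \ref{th:main} can be arbitrarily short, but they cannot be replaced by finite sets.

\begin{proposition}\label{prop:finite}
Let $k\ge2$ and $\alpha_0>0$, and divide $Z_1$ at finitely many fixed times. There is a model as in Definition \ref{def:div}, with $Z_k$ not Gamma, in which the SAME tends to $\alpha_0$ for every grouping of the resulting amounts into two or more categories.
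\end{proposition}
\begin{proof}
Start from a Multivariate Gamma model with concentration $\alpha_0$. The limits in question depend only on the expectations of $W$, $\log W$ and $W\log W$ for finitely many shares $W$. The conditional expectations of these variables given $Z_k$, together with the constant $1$, form a finite family of integrable functions of $Z_k$. By a dimension count, there is a step function $f$ with $|f|\le1/2$, not almost everywhere zero, that is orthogonal to this family under the law of $Z_k$. Multiplying the density of $Z_k$ by $1+f$ preserves all these expectations. The new density has a jump in $(0,\infty)$, so it is not Gamma.
\end{proof}

\subsection{Dirichlet Process}
A random measure $\mu$ on a measurable space $\XX$ is \emph{completely random} if its values on disjoint sets are independent \citep{kingman1967}. Assume that $0<\mu(\XX)<\infty$ almost surely, and put $P:=\mu/\mu(\XX)$ and $\nu:=\EE P$. The measure $P$ is a Dirichlet process with parameter $\alpha_0\nu$ if its values on every finite partition into sets $A_j$ of positive measure are Dirichlet with parameters $\alpha_0\nu(A_j)$. The mean $\nu$ is \emph{not purely atomic} if it is atomless on some set of positive measure. By convention, $J(W)=\infty$ if $W$ is not constant and takes the value $0$ or $1$ with positive probability.

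\begin{theorem}\label{th:process}
Let $P$ be a normalized completely random measure whose mean $\nu$ is not purely atomic, and let $0<c<\infty$. Then $P$ is a Dirichlet process with parameter $\nu/c$ if and only if
\begin{equation}\label{eq:all}
J(P(A))=c\qquad\text{whenever }0<\nu(A)<1.
\end{equation}
In that case there is a constant $\beta$ such that $\mu(A)\sim\mathcal G(\nu(A)/c,\beta)$ whenever $\nu(A)>0$.
\end{theorem}
\begin{proof}
Necessity follows from \eqref{eq:dir}. Assume \eqref{eq:all}, and let $0<\nu(A)<1$. One of $A$ and $A^c$, say $A$, contains a set $B$ of positive measure on which $\nu$ is atomless. Shrink $B$ so that $\nu(A\setminus B)>0$. By Appendix Lemma \ref{app:lyapunov}, the amounts $\mu(B)$, $\mu(A\setminus B)$ and $\mu(A^c)$ satisfy condition (ii) of Theorem \ref{th:main}, with constant $c$.

Hence $\mu(A)$ and $\mu(A^c)$ are Gamma with a common scale and with shapes that sum to $1/c$. The scale equals $c\,\EE\mu(\XX)$, which does not depend on $A$. The shapes are $\nu(A)/c$ and $\nu(A^c)/c$, since $\EE P(A)=\nu(A)$. Independence on disjoint sets completes the proof.
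\end{proof}

\begin{remark}
Neither structural assumption can be removed. On a finite space, Proposition \ref{prop:finite} gives a non-Gamma $\mu$ satisfying \eqref{eq:all}. Without complete randomness, let $P$ be Dirichlet with parameter $\omega\nu$ given a nonconstant positive variable $\omega$, where $\EE(1/\omega)=c$. The conditional mean is always $\nu$, so \eqref{eq:all} holds. However, $\VV(P(A))=\nu(A)\nu(A^c)\,\EE[1/(1+\omega)]$. By Jensen's inequality, this is smaller than the variance under the Dirichlet process with parameter $\nu/c$.
\end{remark}

\section{Conclusions}
This study showed that the covariance identity behind the SAME determines the model for which it was derived. For independent amounts, one of which is divisible, the estimator has a limit that does not depend on the categories only under the Multivariate Gamma model. In practice, stability of the SAME under regrouping is therefore informative about the fit, whereas the ME is stable for every subordinator.

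Two questions remain open. The first is whether the function $t\mapsto J(S_t/S_1)$, when finite, determines every positive subordinator up to scale, as it does when it is constant. The second concerns the finite-sample level and power of the test of Corollary \ref{cor:test}, of which only the asymptotic behavior was examined here.

\appendix
\section{Appendix}
\begin{lemma}\label{app:gamma}
Let $\Phi(u)=a\log(1+u)$, and let $A\ge0$ be independent of $S$. Whenever $\ell_{A+S_t}(e^x-1)$ is finite, formula \eqref{eq:ell} holds and
\[
\int_0^\infty\frac{e^{-atr}}{1-e^{-r}}\,|\chi_A(r,x)|\,dr\le x+\ell_{A+S_t}(e^x-1).
\]
\end{lemma}
\begin{proof}
Let $v=e^x-1$ and $f(u):=L_{A+S_t}(v+u)/L_{A+S_t}(v)$. The nonnegative bracket in $\ell_{A+S_t}(v)$ equals
\[
\left[f(u)-f(e^xu)\right]+\left[f(e^xu)-L_{A+S_t}(u)\right].
\]
The first term is nonnegative, and its integral against $du/u$ is $x$ by Frullani's formula. For $u=e^r-1$ one has $1+v+e^xu=e^{x+r}$ and $du/u=dr/(1-e^{-r})$. The second term then equals $e^{-atr}\chi_A(r,x)$. This gives the formula, and the triangle inequality gives the bound.
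\end{proof}

\begin{lemma}\label{app:lyapunov}
In the setting of Theorem \ref{th:process}, assume \eqref{eq:all}. Let $(A_0,B,A_1)$ be a partition of $\XX$ such that $\nu(B)>0$ and $\nu$ is atomless on $B$. The sets $A_0,A_1$ may be empty. Then there is a positive subordinator $S^B$ with exponent $\Phi_{\mu(B)}$. If it is taken independent of $\mu$, then for every $0<t<1$,
\[
W:=\frac{\mu(A_0)+S_t^B}{\mu(A_0)+\mu(A_1)+S_1^B}\qquad\text{satisfies}\qquad J(W)=c.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:all} and Lemma \ref{lem:limit}(iii), $\mu(A)$ is positive with an integrable logarithm whenever $0<\nu(A)<1$. The same then holds for $\mu(\XX)$.

For each $u>0$, the map $A\mapsto\Phi_{\mu(A)}(u)$ is a finite measure with the same null sets as $\nu$. It is therefore atomless on $B$. Lyapunov's theorem states that a vector of finitely many finite atomless measures has convex range \citep[Theorem 5.5]{rudin1991}. Enumerate the positive rationals, and use this theorem to choose $B_n\subset B$ such that $\Phi_{\mu(B_n)}=t\Phi_{\mu(B)}$ at the first $n$ of them. By monotonicity, $\Phi_{\mu(B_n)}\to t\Phi_{\mu(B)}$ pointwise. The continuity theorem shows that $e^{-t\Phi_{\mu(B)}}$ is the Laplace transform of a probability law. As $t\in(0,1)$ is arbitrary, $S^B$ exists, and it is positive because $\mu(B)$ is.

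By independence, $P(A_0\cup B_n)\to W$ in law. Since $0<\nu(A_0\cup B_n)<1$, Fatou's lemma gives $J(W)\le c$. Applied to the partition $(\emptyset,B,B^c)$, this shows that $\log S_t^B$ is integrable, for every such $B$ and $t$.

Suppose first that $A_0$ and $A_1$ both have positive measure. Then
\[
|\logit P(A_0\cup B_n)|\le|\log P(A_0)|+|\log P(A_1)|.
\]
The logits are thus uniformly integrable, the covariances converge, and $J(W)=c$.

In general, choose decreasing sequences $C_0^n,C_1^n$ of subsets of $B$ whose measures are positive and tend to $0$. Choose them so that $C_0^1$ and $C_1^1$ are disjoint and $B^n:=B\setminus(C_0^n\cup C_1^n)$ has positive measure. The ratio associated with the partition $(A_0\cup C_0^n,B^n,A_1\cup C_1^n)$ is $W^{(n)}=F_n/(F_n+F_n')$, where
\[
F_n=\mu(A_0\cup C_0^n)+S_t^{B^n},\qquad F_n'=\mu(A_1\cup C_1^n)+S_1^{B^n}-S_t^{B^n}
\]
are independent. The previous case gives $J(W^{(n)})=c$, and convergence of the Laplace exponents gives $W^{(n)}\to W$ in law. In the stochastic order, $F_n$ lies between $S_t^{B^1}$ and $\mu(\XX)$, while $F_n'$ lies between $S_{1-t}^{B^1}$ and $\mu(\XX)$. These bounds have integrable logarithms. Hence $\logit W^{(n)}=\log F_n-\log F_n'$ is uniformly integrable, and $J(W)=c$.
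\end{proof}
\end{document}
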